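\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic Periodicity of Abelian Influence Systems\\ Without Timeouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chazelle proved that a randomly perturbed diffusive influence system is almost surely asymptotically periodic, provided that it obeys an agreement rule and that edges absent for too long are deleted for good. We remove both provisos for \emph{abelian} systems, those in which the matrices describing influence among the mobile agents commute. Assuming rational weights and hyperplane discontinuities, we show that any given orbit is attracted to a limit cycle for all shifts of the hyperplanes outside a set of Hausdorff dimension zero. This covers any number of agents who listen only to immobile ones and who may stay idle for as long as they please, so no uniform contraction is available. This condition on the network is sharp: with a single edge between two mobile agents, we build a system that is aperiodic for all small shifts and an open set of initial states.
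\end{abstract}

\section{Introduction}

This paper does two things: (i) it proves a periodicity theorem for a class of directed influence systems without interfering with their communication graphs; and (ii) it shows that one extra edge can make the theorem false. A diffusive influence system is a map $x\mapsto P(x)x$, where the stochastic matrix $P(x)$ is a piecewise-constant function of the state. Chazelle~\cite{C12} showed that a small random shift of the discontinuities sends the orbit to a limit cycle. For directed networks, his theorem concerns a modified system. A \emph{timeout} permanently deletes any edge that has been absent for a fixed number of steps, and an \emph{agreement rule} freezes the edge between any two nearby agents. He judged the timeout to be probably unnecessary. We show that it is unnecessary when the mobile agents do not listen to one another, and necessary as soon as one such edge is allowed.

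\paragraph{Idle agents and social dynamics.}
A voter may ignore the news for years. A learning rule that revises only the value of the action it plays leaves the other values untouched. In each case, part of the state stands still until the rest of the system wakes it up. An idle agent forgets nothing, and meanwhile its position acts as a parameter of the other agents' dynamics. The system chose this parameter itself, after the perturbation was drawn, so it need not be generic. In principle, an idle agent could stand exactly where it cancels the perturbation. Timeouts exclude this by decree. Without them, we have to determine whether a system can learn its own perturbation.

\paragraph{The model.}
The state $x\in[0,1]^n$ lists the positions of $n$ agents. We are given finitely many real hyperplanes $a\cdot x=a_0$ and a common shift $\delta\in\mathbb R$. The \emph{cell} of $x$ is the list $c$ of truth values of the tests $a\cdot x<a_0+\delta$. Each possible list $c$ comes with a rational stochastic matrix $P_c$ with positive diagonal, and $x$ is mapped to $P_cx$. The positive off-diagonal entries of $P_c$ are the edges of the communication graph. Agents in $\mathbb R^d$ are included: treat each coordinate as an agent.

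An agent is an \emph{anchor} if it has no outgoing edge in any cell, and \emph{mobile} otherwise. Listing the mobile agents first,
\[
P_c=\begin{pmatrix}A_c&B_c\\0&I\end{pmatrix}.
\]
A \emph{relay} is an edge that joins two mobile agents in some cell. We call the system \emph{abelian} if the matrices $A_c$ commute with one another. Nothing further is required of the $B_c$, so the matrices $P_c$ need not commute. A system without relays is abelian, since its $A_c$ are diagonal. Its agents can still interact in complicated ways, because each test may involve all of them. For an example with relays, split the mobile agents into communities with no edges between them, and let each community use circulant weights, or weights that are polynomials in a fixed matrix.

\paragraph{Earlier work and new results.}
Generic periodicity is known for many families of piecewise contractions: in the plane by Bruin and Deane~\cite{BD}, on the interval by Nogueira, Pires, and Rosales~\cite{NPR}, and in higher dimension by Jain and Liverani~\cite{JL} and by Gaiv\~ao and Pires~\cite{GP}. These results assume uniform contraction. In~\cite{C12}, the timeout supplies it; for Markov influence systems~\cite{C18}, irreducibility does. Further criteria for periodicity appear in~\cite{C15}. Periodic orbits have recently been found in heterogeneous Hegselmann--Krause systems~\cite{ET,HOW}, and, for non-Euclidean norms, with one mobile agent and four anchors~\cite{PZ}. We know of no earlier generic periodicity theorem for directed networks that allows arbitrary linear tests and idle periods of unbounded length.

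\begin{theorem}\label{main}
Consider an abelian influence system with rational weights and hyperplane discontinuities, and fix any initial state. No timeout or agreement rule is imposed.
\begin{itemize}
\item[(a)] For all $\delta$ outside a set of Hausdorff dimension zero, the sequence of cells is eventually periodic and the orbit is attracted exponentially fast to a limit cycle.
\item[(b)] Suppose also that the normal vectors and the anchor positions are algebraic, and let $\delta$ be uniform in a fixed interval. For every $\eta>0$ and all small enough $\eps>0$, with probability at least $1-\eps$ the sum of the period and preperiod is at most $2^{(\log 1/\eps)^\eta}$.
\end{itemize}
\end{theorem}

Logarithms are to base 2. The bound in (b) grows more slowly than any power of $1/\eps$, whereas the bound in~\cite{C12}, for general systems with timeouts, is polynomial. How small $\eps$ must be depends on the system, the anchors, the interval, and $\eta$. We do not treat polynomial tests, because the tensor lifting that linearizes them in~\cite{C12} destroys commutativity.

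\begin{theorem}\label{relay}
There is an influence system with rational weights and hyperplanes, obeying the agreement rule and having exactly one relay, with the following property. For some $\delta_0>0$ and some nonempty open set of initial states, no orbit starting in that set is asymptotically periodic for any $|\delta|\le\delta_0$. The union of the communication graphs is acyclic.
\end{theorem}

Thus almost-sure periodicity holds without timeouts for all systems with at most $k$ relays if and only if $k=0$. We prove Theorem~\ref{relay} first, since it displays the mechanism that the proof of Theorem~\ref{main} has to rule out.

\section{The Complexity of a Single Relay}

A contracting system can behave in complicated ways near a discontinuity, because a test can detect ever smaller differences there~\cite{KR,C12}. Shifting the discontinuity normally ends this. Our system stores an estimate of the shift in idle agents, uses it to compute at a small scale, and uses that computation to get a better estimate.

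\paragraph{A register machine.}
We first describe a machine with a finite control and finitely many registers with values in $[-1,1]$. It may ask whether $\varphi<\theta$, where $\varphi$ is one of finitely many rational linear forms in the registers and $\theta$ is an unknown number close to $1/2$. Its instructions have the form $X\leftarrow\lambda X+b$, with rational $0<\lambda\le 1/2$ and $|b|\le1-\lambda$. The one exception is
\begin{equation}\label{relay-step}
E\leftarrow E/8+dU/64,\qquad d\in\{0,2,4\},
\end{equation}
for two designated registers $E$ and $U$. There are also two \emph{stacks} $W,W'$ and two \emph{banks} $Z_1,\dots,Z_7$ and $Z'_1,\dots,Z'_7$. The registers $E,U,W,W'$ will stay in $[0,1]$. The sum $Z=Z_1+\dots+Z_7$ is the current estimate of $\theta$, and $\rho=\theta-Z$ is its error.

\paragraph{Reading a stack.}
We encode words with spaced-out digits, as in~\cite{SS}. Say that $W$ \emph{holds} the bits $w_1\cdots w_k$ if
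\[
W=\sum_{t=1}^k 2w_t8^{-t}+(4+g)8^{-k-1}\qquad\text{for some }g\in[0,1].
\]
The instruction $W\leftarrow(W+4)/8$ makes $W$ hold the empty word, and $W\leftarrow(W+2w)/8$ prepends the bit $w$.

\begin{lemma}\label{read}
There is a fixed subroutine, altering only $W,U,E$, with the following property. If $W$ holds $w_1\cdots w_k$ and $0<\rho<64^{-k-1}$, it delivers $w_1,\dots,w_k$ to the control in that order and detects the end of the word.
\end{lemma}

\begin{proof}
Set $E\leftarrow(E+1)/2$. Then repeat $E\leftarrow E/2$, $U\leftarrow(U+1)/2$ until $Z+E<\theta$. This stops because $\rho>0$. If it takes $T$ rounds, the final values satisfy
\[
2^{-T-1}\le E_0<\rho\qquad\text{and}\qquad 0\le 1-U_0\le 2^{-T}<2\rho .
\]
Let $W_0$ be the value of $W$, put $p_t=\sum_{j\le t}2w_j8^{-j}$, and write $W_0=p_t+8^{-t}g_t$. Then $g_t\in[d/8,(d+1)/8]$, where $d=2w_{t+1}$ if $t<k$ and $d=4$ if $t=k$. After reading $t$ bits, we maintain
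\[
W=8^{-t}W_0,\qquad U=64^{-t}U_0,\qquad E=8^{-t}(E_0+U_0p_t).
\]
For $\zeta\in\{3/16,7/16\}$, this gives
\[
Z+W-E-\zeta U-\theta=64^{-t}(g_t-\zeta)+e,
\]
where $e=(8^{-t}p_t+64^{-t}\zeta)(1-U_0)-8^{-t}E_0-\rho$. Since $p_t$ and $\zeta$ are below $1/2$, we have $|e|\le2\rho<64^{-t}/32$. On the other hand, $|g_t-\zeta|\ge1/16$. The two tests $Z+W-E-\zeta U<\theta$ therefore reveal $d$. If $d=4$, stop. Otherwise perform~\eqref{relay-step}, followed by $W\leftarrow W/8$ and $U\leftarrow U/64$. This establishes the invariant for $t+1$.
\end{proof}

A \emph{pass} empties $W'$, reads $W$, prepends each bit to $W'$, and then exchanges the roles of the two stacks. The control may alter the bits as they go by. A pass reverses the word, so two passes, which we call a \emph{sweep}, restore its order. View the word as a $k$-bit integer $N$ with least significant bit $w_1$. In one sweep the machine can set $N$ to $2^k-1$, or decrement $N$, or perform one instruction on a register $Z'_j$ for each of $w_1,\dots,w_k$ in turn.

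\paragraph{Improving the estimate.}
Stage $k\ge27$ begins with a $k$-bit word in $W$ and with $0<\rho<64^{-k-1}$. The bank $Z$ is left alone during the stage, so all sweeps work correctly. For $j=1,\dots,7$, the machine does the following.
\begin{itemize}
\item[{[1]}] Set $N\leftarrow 2^k-1$.
\item[{[2]}] In one sweep, perform $Z'_j\leftarrow(Z'_j+2w_t-1)/2$ for $t=1,\dots,k$. In each of $j-1$ further sweeps, halve $Z'_j$ once for every bit but the first two.
\item[{[3]}] If $Z'_1+\dots+Z'_j<\theta$, go on to the next $j$. Otherwise decrement $N$ and return to~[2].
\end{itemize}
Put $u_j=2^{-(j-1)(k-2)}$. Whatever the previous value of $Z'_j$, step [2] yields
\[
-1+N2^{1-k}\le Z'_j/u_j\le-1+(N+1)2^{1-k}.
\]
We claim that $\rho_j=\theta-(Z'_1+\dots+Z'_{j-1})$ lies in $(0,u_j]$. This holds for $j=1$. Assume it for $j$. The test in [3] succeeds at the latest when $N=0$, since $Z'_j$ is then negative; thus $\rho_{j+1}>0$. If it succeeds at once, then $Z'_j\ge(1-2^{1-k})u_j$ and $\rho_{j+1}\le 2^{1-k}u_j$. If it succeeds for $N$ after failing for $N+1$, then $\rho_j\le(-1+(N+2)2^{1-k})u_j$, so $\rho_{j+1}\le2^{2-k}u_j=u_{j+1}$. This proves the claim.

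Since $k\ge27$, we end with $0<\rho_8\le2^{-7(k-2)}<64^{-k-2}$. The machine exchanges the roles of the banks, prepends a bit to $W$, and starts stage $k+1$. Every stage terminates, and stage $k$ lasts at least $k$ steps.

\paragraph{From registers to agents.}
Give each control state $q$ a flag register $C_q\in[0,1]$. At every step, set $C_q\leftarrow(C_q+3)/4$ if $q$ is the next state and $C_q\leftarrow C_q/4$ otherwise. The current state is then the only one for which the test $C_q<\theta$ fails. Hence the answers to a fixed finite set of tests determine the next instruction for every register. Lists of answers that do not designate exactly one state are assigned the identity map.

Take two anchors at $y_0<y_1$, and measure positions in the affine coordinate that puts them at 0 and 1. Represent register $X$ by an agent at $z_X+\omega X$. Here $\omega\le0.01$ is a positive rational and the $z_X$ are rationals in $[0.49,0.51]$, at least $4\omega$ apart. To perform $X\leftarrow\lambda X+\lambda'U+b$, the agent gives weight $\lambda$ to itself, weight $\lambda'$ to the agent of $U$, weight
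\[
(1-\lambda-\lambda')z_X+\lambda'(z_X-z_U)+\omega b
\]
to the anchor at 1, and the remaining weight to the anchor at 0. Both anchor weights are positive, because $1-\lambda-\lambda'\ge1/2$ and the last two terms total less than $0.02$ in absolute value. Only~\eqref{relay-step} has $\lambda'\ne0$, so there is one relay and no cycle.

The quantity $(y_1-y_0)(\varphi-1/2)$ is a rational linear form in the true positions. Comparing it with $\delta$ performs the test $\varphi<\theta$ for $\theta=1/2+\delta/(y_1-y_0)$. To obey the agreement rule, add the tests $x_i-x_j<\omega/2+\delta$ for all $i\neq j$, and use the identity matrix whenever some pair has $|x_i-x_j|<\omega/2+\delta$. If $y_1-y_0>1/2$ and $|\delta|<\omega/4$, this never happens during the simulation, since the agents stay more than $\omega$ apart.

Choose $k_0\ge27$ so that $\delta_0=64^{-k_0-1}/8$ is less than $\omega/4$. Consider the initial states in which $y_1-y_0>1/2$, the stack $W$ holds $k_0$ zeros with $0<g<1$, the flag of the starting state lies in $(3/4,1)$, the other flags lie in $(0,1/4)$, the remaining registers lie in $(0,1)$, and $3\delta_0<1/2-Z<5\delta_0$. They form a nonempty open set. For $|\delta|\le\delta_0$ we get $\delta_0<\rho<7\delta_0$, so the system runs through the stages $k_0,k_0+1,\dots$

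One of the control states that open a stage occurs infinitely often, with gaps tending to infinity. Its flag is at least $3/4$ at those times and at most $1/4$ at all others. So $x(t+p)-x(t)$ does not tend to 0 for any $p\ge1$. This proves Theorem~\ref{relay}.\qed

\section{An Overview of the Proof}

An orbit of an abelian system that stays away from the discontinuities is asymptotically periodic. To come within $2^{-K}$ of them for a sizable set of shifts, the system must be able to reach on the order of $2^K$ distinguishable states, as the machine above does. We show that an abelian system can reach only $2^{o(K)}$, for infinitely many $K$. The count must hold for \emph{all} thresholds, generic or not, because idle agents can move the thresholds seen by the others. It cannot depend on elapsed time either, since we have no useful bound on that.

\paragraph{Records.}
Commutativity splits the state into \emph{modes}. At each step, a mode either contracts or stays put. Its position is determined to precision $2^{-K}$ by its last $O(K)$ moves, however long ago they took place. The list of these moves is the \emph{record} of a run. We count records by describing them with few bits.

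\paragraph{Shallow and deep tests.}
Suppose that we know the last $\ell$ moves of each mode and wish to continue the run until the slowest mode has made $\ell$ more. A test is \emph{shallow} if those moves determine its outcome. One table answers all shallow tests, and it can be shared by all parts of the run. The other tests are \emph{deep}. We handle them in bands, with values between $2^{-s}$ and $2^{-2s}$.

Within a band, a mode that has moved much more than $s$ times has forgotten where it was. A mode that has moved much fewer than $s$ times contributes only rational coefficients of small height. A determinant argument, in the spirit of the rigidity lemma of~\cite{C12}, shows that the deep tests then depend on such a mode only through the product of its matrices. By commutativity, there are few such products. (The idea of bounding entropy by counting the hyperplanes through a point goes back at least to Buzzi~\cite{B}.) In the previous section, by contrast, the product of the matrices during a read spells out all the bits read so far.

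\paragraph{Renormalization.}
Modes of intermediate speed are removed by a pigeonhole argument over widely separated time scales. The result is a recurrence that bounds the number of records at one time scale by the number at a much shorter one. At the shortest scale one mode is almost frozen, and we recurse on the number of modes.

\section{Modes and Records}

Fix an abelian system with at least one mobile agent, and fix the anchor positions. Constants in $O(\cdot)$ depend only on these.

\subsection{The modes}

\begin{lemma}\label{modes}
The state space of the mobile agents is a direct sum of rational subspaces $U_1,\dots,U_r$, invariant under every $A_c$, such that for all $c$ and $i$ one of the following holds: either $A_c$ has spectral radius less than 1 on $U_i$; or $A_c$ is the identity on $U_i$ and the $U_i$-component of $B_c$ is zero.
\end{lemma}

\begin{proof}
The powers of a stochastic matrix with positive diagonal converge. Hence $A_c^t$ tends to the projection $\Pi_c$ onto $\ker(I-A_c)$ along the range of $I-A_c$. These projections are rational, and they commute with each other and with all the $A_c$. Choose $\Pi_c$ or $I-\Pi_c$ for each $c$ and multiply the choices. Let the $U_i$ be the nonzero ranges of these products. If $I-\Pi_c$ was chosen, then $A_c^t\to0$ on $U_i$. If $\Pi_c$ was chosen, then $A_c$ is the identity on $U_i$. Finally, $\sum_{t<T}A_c^tB_c$ is a block of $P_c^T$, hence bounded. Its product with $\Pi_c$ is $T\,\Pi_cB_c$, so $\Pi_cB_c=0$.
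\end{proof}

In an adapted rational basis, write the mobile state as $\xi=(\xi_1,\dots,\xi_r)$. It ranges over a bounded set $\Omega\ni0$, the image of the unit cube, which is invariant under the map of every cell. In cell $c$, mode $i$ is either \emph{idle} or makes the \emph{move} $\xi_i\mapsto A_{c,i}\xi_i+b_{c,i}$, where $A_{c,i}$ is rational with spectral radius less than 1. Test $h$ asks whether its \emph{value}
\[
v=\sum_i a_{h,i}\cdot\xi_i-\theta_h
\]
is negative, where $\theta_h$ equals $\delta$ plus a constant. A \emph{word} $u$ of mode $i$ is a sequence of its moves, each labeled by its cell. It acts by an affine map $f_u(\xi_i)=D_u\xi_i+f_u(0)$.

Let $Y$ be the vector listing all products of an entry of some $a_{h,i}$ and an entry of some $b_{c,i}$. Let $z(\xi,\theta)$ be the vector listing all products of an entry of some $a_{h,i}$ and a coordinate of $\xi_i$, followed by the $\theta_h$. Both have constant dimension, and $Y$ is fixed. Call a vector \emph{$Q$-short} if its entries are multiples of $1/Q$ of absolute value at most $Q$.

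\begin{lemma}\label{facts}
There are integers $\tau\ge1$ and $q\ge2$ such that, for all integers $s\ge1$ and $\mu\ge2$:
\begin{itemize}
\item[(i)] if $\xi\in\Omega$ and $u$ is a word of mode $i$ of length at least $\tau s$, then $|a_{h,i}\cdot D_u\xi_i|\le2^{-s}/r$;
\item[(ii)] the words of length less than $\mu$ have only $\mu^{O(1)}$ distinct linear parts $D_u$;
\item[(iii)] given a set $F$ of modes and a word $u_i$ of length less than $\mu$ for each $i\notin F$,
\[
\sum_{i\notin F}a_{h,i}\cdot f_{u_i}(\xi_i)-\theta_h=\alpha\cdot z(\xi,\theta)+\gamma\cdot Y,
\]
where $\alpha$ and $\gamma$ are $q^\mu$-short and $\alpha$ depends only on $h$, $F$, and the $D_{u_i}$.
\end{itemize}
\end{lemma}

\begin{proof}
By commutativity, $D_u=\prod_cA_{c,i}^{n_c}$, where $n_c$ counts the occurrences of $c$ in $u$. This gives (ii). It also gives $\|D_u\|=O(\lambda^{|u|})$ for some $\lambda<1$, hence (i). The vector $f_u(0)$ is the sum, over the moves in $u$, of the translation of the move multiplied by the linear part of the subsequent moves. So the entries of $\alpha$ and $\gamma$ are bounded by a constant. For (iii), take for $q$ a large multiple of all the denominators in the $A_{c,i}$.
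\end{proof}

\subsection{A condition for asymptotic periodicity}

Fix an integer $K\ge1$ and let $L$ be the least power of two with $L\ge8\tau K$. A \emph{run} is a finite orbit segment $\xi(0),\dots,\xi(T)$, with $T\ge0$, for \emph{any} $\xi(0)\in\Omega$ and \emph{any} threshold vector $\theta$. It is \emph{safe} if every test value at the times $0,\dots,T-1$ exceeds $2^{-K}$ in absolute value. Its \emph{record} lists, for each mode, the word formed by its last $L$ moves, or by all of them if there are fewer. The record of a concatenation is determined by the records of the pieces. Let $N_K$ be the number of distinct records of safe runs.

The next lemma adapts a familiar argument~\cite{R,BD,C12} to idle modes.

\begin{lemma}\label{periodic}
For each initial state, there is a union $\mathcal E_K$ of $O(N_K)$ intervals of length $2^{2-K}$ such that, if $\delta\notin\mathcal E_K$, the sequence of cells is eventually periodic, with period plus preperiod at most $N_K$, and the orbit is attracted exponentially fast to a limit cycle.
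\end{lemma}

\begin{proof}
Let $\xi^0$ be the initial state. For a record $\mathbf u=(u_i)$, put $\xi^{\mathbf u}=(f_{u_i}(\xi^0_i))_i$. Suppose that a run from $\xi^0$ has record $\mathbf u$. A mode with fewer than $L$ moves ends exactly at $\xi^{\mathbf u}_i$. By Lemma~\ref{facts}(i) applied to the others, the value of any test at the end of the run is within $2\cdot2^{-8K}\le2^{-K}$ of its value at $\xi^{\mathbf u}$.

Let $\mathcal E_K$ be the set of $\delta$ for which some test has absolute value at most $2^{1-K}$ at one of the $N_K$ points $\xi^{\mathbf u}$. Take $\delta\notin\mathcal E_K$. If a prefix of the orbit is safe and has record $\mathbf u$, then its last state lies in the cell of $\xi^{\mathbf u}$ and the next prefix is safe. By induction all prefixes are safe, and the record of each determines the next cell and the next record. This gives the bound on period plus preperiod.

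Over one period, each mode is either idle throughout or undergoes an affine map whose linear part has spectral radius less than 1. The orbit therefore converges exponentially fast to a periodic sequence. That sequence avoids the discontinuities, so it is an orbit.
\end{proof}

\subsection{Regular scales}

The real vector $Y$ may satisfy integer relations approximately. We choose $K$ so that all the relevant ones hold to a precision that safe runs cannot detect. Say that $Y$ is \emph{$(\ell_0,R,K)$-regular} if, for every real $s\in[\ell_0,K]$ and every integer vector $m$ with $\|m\|_\infty\le2^{s/R}$,
\[
|m\cdot Y|\le2^{-s}\quad\Longrightarrow\quad|m\cdot Y|\le2^{-3K}.
\]

\begin{lemma}\label{regular}
(i) For every real vector $Y$ there is $\sigma\in(0,1/4)$ such that, for each $\kappa\in(0,\sigma]$, the vector $Y$ is $(K^{1-\sigma},K^\kappa,K)$-regular for infinitely many $K$. (ii) If $Y$ is algebraic and $0<\kappa<1/2$, then $Y$ is $(K^{2\kappa},K^\kappa,K)$-regular for all large $K$.
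\end{lemma}

\begin{proof}
Part (ii) follows from Liouville's inequality: if $m\cdot Y\neq 0$, then $|m\cdot Y|\ge(2\|m\|_\infty)^{-O(1)}$.

For (i), let $V(t,s)$ be the span of the integer vectors $m$ with $\|m\|_\infty\le2^t$ and $|m\cdot Y|\le2^{-s}$. The bounded integer-valued function
\[
\kappa\longmapsto\limsup_{s\to\infty}\,\dim V(s^{1-\kappa},s)
\]
is nonincreasing. So it equals a constant $d$ on $(0,3\sigma]$ for some $\sigma\in(0,1/4)$. Fix $\kappa\le\sigma$. There are arbitrarily large $S$ for which $V^*=V(S^{1-3\sigma},S)$ has dimension $d$. Take one and put $K=\lfloor S/4\rfloor$.

For $s\in[K^{1-\sigma},K]$ we have $s^{1-\kappa}\ge K^{1-2\sigma}\ge S^{1-3\sigma}$. Thus $V(s^{1-\kappa},s)$ contains $V^*$. Its dimension is at most $d$ when $S$ is large, so it equals $V^*$. Now let $\|m\|_\infty\le2^{s/K^\kappa}\le2^{s^{1-\kappa}}$ and $|m\cdot Y|\le2^{-s}$. Then $m$ is a combination of $d$ independent generators of $V^*$. By Cramer's rule, the coefficients are at most $2^{o(S)}$ in absolute value. Hence $|m\cdot Y|\le2^{-S+o(S)}\le2^{-3K}$.
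\end{proof}

The following bound is proved in the next section.

\begin{theorem}\label{count}
For every $\eta\in(0,1)$ there is $\kappa_0\in(0,1/4)$ such that the following holds for each $\kappa\in(0,\kappa_0]$ and all large $K$. If $K^{2\kappa}\le\ell_0\le K$ and $Y$ is $(\ell_0,K^\kappa,K)$-regular, then $\log N_K\le\ell_0K^\eta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Take $\sigma$ from Lemma~\ref{regular}(i), and set $\eta=\sigma/2$, $\kappa=\min\{\sigma,\kappa_0\}$, and $\ell_0=K^{1-\sigma}$. Then $\log N_K\le K^{1-\sigma/2}$ for infinitely many $K$. By Lemma~\ref{periodic}, for each such $K$ the exceptional shifts are covered by $2^{o(K)}$ intervals of length $2^{2-K}$. They therefore form a set of Hausdorff dimension zero.

(b) Here $Y$ is algebraic. By Lemma~\ref{regular}(ii) and Theorem~\ref{count}, $\log N_K\le K^{o(1)}$ as $K\to\infty$. Take $K=\lceil2\log(1/\eps)\rceil$. Then $\mathcal E_K$ has measure at most $\eps^{2-o(1)}$, and $\log N_K\le(\log1/\eps)^{o(1)}$.
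\end{proof}

\section{Counting the Records}

We prove Theorem~\ref{count}. Put $R=K^\kappa$, so that $\ell_0\ge R^2$, and assume throughout that $K$ is large. Let $\ell_*$ be the least power of two with $\ell_*\ge4\tau\ell_0$; then $\log K\le\ell_*\le L$.

For a set $S$ of modes, an \emph{$S$-run} is a safe run in which every mode outside $S$ moves at most $\ell_*$ times. Any segment of an $S$-run is an $S$-run. Let $\mathcal R_S(\ell)$ be the set of records of the $S$-runs in which \emph{some} mode of $S$ moves at most $\ell$ times, and let $\mathcal R_S(\infty)$ be the set of records of all $S$-runs. Define
\[
H_S(\ell)=\ell_*+\log|\mathcal R_S(\ell)|.
\]
We bound these quantities by showing how to recover a record from a short string of advice. The decoding rules serve only for counting and need not be effective.

For $\epsilon>0$, let $[v]_\epsilon$ be $+$ if $v>\epsilon$, $-$ if $v<-\epsilon$, and $0$ otherwise. An arrangement of $N$ hyperplanes in constant dimension has $(N+1)^{O(1)}$ faces. Hence, given $N$ affine functions $\psi$ on a space of constant dimension, only $(N+1)^{O(1)}$ tables $\psi\mapsto[\psi(z)]_\epsilon$ arise as $z$ varies.

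\subsection{Resonance}

Fix an integer $s$ with $2\ell_0\le s<K$. Put $\mu=\lfloor s/R^2\rfloor\ge2$ and $Q=q^\mu$, so $\log Q=O(s/R^2)$. The point of the next lemma is that its tables do not depend on $\gamma$.

\begin{lemma}\label{resonance}
Let $G$ be a set of $N$ pairs $g=(\alpha,w)$, where $\alpha$ is $Q$-short and $w$ is real. There is a family of $(N+1)^{O(1)}$ tables $T:G\to\{+,-,0\}$ such that, for every $z$, one of them has the following property. Whenever $g=(\alpha,w)\in G$, the vector $\gamma$ is $Q$-short, and
\[
|v|\le2^{-s},\qquad|v-(\alpha\cdot z+w+\gamma\cdot Y)|\le2^{-3s},
\]
either $T(g)$ is nonzero and equals the sign of $v$, or $T(g)=0$ and $|v|\le2^{-2s}$.
\end{lemma}

\begin{proof}
Fix $z$. Call $g$ \emph{resonant} if $e=\alpha\cdot z+w+\gamma\cdot Y$ satisfies $|e|\le2^{1-s}$ for some $Q$-short $\gamma$. Only resonant pairs matter. Choose resonant pairs $g_l=(\alpha_l,w_l)$, $l=1,\dots,p$, whose $\alpha_l$ form a basis of the span of all resonant $\alpha$. Let $\gamma_l$ and $e_l$ witness their resonance. We have $p=O(1)$.

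Take any resonant $g$, with any witnesses $\gamma$ and $e$. By Cramer's rule, $\alpha=\sum_l\nu_l\alpha_l$, where $|\nu_l|\le Q^{O(1)}$ and the $\nu_l$ have a common denominator $\Delta\le Q^{O(1)}$ depending only on the basis. Eliminating $z$,
\begin{equation}\label{elim}
e-\sum_l\nu_le_l=\Bigl(w-\sum_l\nu_lw_l\Bigr)+\frac{m\cdot Y}{Q\Delta},
\end{equation}
where $m=Q\Delta(\gamma-\sum_l\nu_l\gamma_l)$ is an integer vector. For a suitable constant $C$, we have $\|m\|_\infty\le Q^C$, and both sides of~\eqref{elim} are at most $Q^C2^{-s}$ in absolute value.

Let $m_g$ be the lexicographically first integer vector with $\|m_g\|_\infty\le Q^C$ that, put in place of $m$, makes the right side at most $Q^C2^{-s}$ in absolute value. It depends only on $g$ and $g_1,\dots,g_p$. Since $\log Q=O(s/R^2)$,
\[
\|m-m_g\|_\infty\le2Q^C\le2^{s/(2R)},\qquad|(m-m_g)\cdot Y|\le2Q^{C+1}\Delta\,2^{-s}\le2^{-s/2}.
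\]
Regularity, applied at $s/2$, gives $|(m-m_g)\cdot Y|\le2^{-3K}\le2^{-3s}$. So $e$ is within $2^{-3s}$ of
\[
\psi_g(e_1,\dots,e_p)=\sum_l\nu_le_l+\Bigl(w-\sum_l\nu_lw_l\Bigr)+\frac{m_g\cdot Y}{Q\Delta}.
\]
Set $T(g)=[\psi_g(e_1,\dots,e_p)]_\epsilon$ with $\epsilon=2^{1-3s}$. Use this formula for every $g\in G$ for which the $\nu_l$ and $m_g$ exist, and set $T(g)=0$ for the others. Any $v$ as in the statement is within $\epsilon$ of $\psi_g(e_1,\dots,e_p)$, and $2\epsilon\le2^{-2s}$, so $T$ has the required property.

There are $(N+1)^{O(1)}$ choices for $g_1,\dots,g_p$. Each fixes the affine functions $\psi_g$, and so leaves $(N+1)^{O(1)}$ possible tables.
\end{proof}

\subsection{The deep tests}

Fix a nonempty set $S$ of modes and powers of two $1=\Lambda_0<\Lambda_1<\dots<\Lambda_{r+1}$, to be chosen later. Let $\ell$ be a power of two with $\Lambda_{r+1}\ell_*\le\ell\le L$, and put
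\[
\Phi=\max_{0\le k\le r}\ \Lambda_k\,H_S(\ell/\Lambda_{k+1}).
\]
Note that $\Phi\ge H_S(\ell_*)\ge\ell_*\ge\log K$.

\begin{lemma}\label{deep}
For each integer $s$ with $2\ell_0\le s<K$, there is a decoding rule with the following property. Let $J$ be an $S$-run in which some mode of $S$ moves fewer than $\ell$ times. There is an advice string of $O(R^2\Phi)$ bits such that, at every step of $J$ and for every test with $|v|\le2^{-s}$, the rule either returns the sign of $v$ or correctly asserts that $|v|\le2^{-2s}$. It uses only the advice, the name of the test, and the cells visited earlier in $J$.
\end{lemma}

\begin{proof}
The advice names a mode of $S$ that moves fewer than $\ell$ times; call it the \emph{clock}. For $0\le k\le r+1$, cut $J$ after every $(\ell/\Lambda_k)$-th move of the clock. This gives at most $\Lambda_k$ \emph{segments of level $k$}, and each level refines the previous one.

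In each segment, place a \emph{checkpoint} at the start. Place another whenever the number of moves made in the segment by some mode reaches a multiple of $\mu$ not exceeding $3\tau s$. A segment has at most $1+3r\tau s/\mu=O(R^2)$ checkpoints. The cuts and checkpoints up to time $t$ are determined by the cells visited before $t$.

Let $I_k(t)$ be the part of the current level-$k$ segment that precedes time $t$. Let $F_k(t)$ be the set of modes that move at least $3\tau s$ times in $I_k(t)$. Then
\[
F_0(t)\supseteq F_1(t)\supseteq\dots\supseteq F_{r+1}(t).
\]
There are only $r$ modes, so $F_k(t)=F_{k+1}(t)$ for some $k\le r$. Take the least such $k$ and call this set $F$. Let $t_0\le t$ be the latest checkpoint of the current level-$k$ segment.

A mode outside $F$ has made fewer than $3\tau s$ moves in $I_k(t)$, and hence fewer than $\mu$ since $t_0$. For $i\in F$, let $u_i$ be the word formed by the last $3\tau s$ moves of mode $i$. These moves all lie in $I_{k+1}(t)$. By Lemma~\ref{facts}(i, iii), the value $v$ of test $h$ at time $t$ is within $2^{-3s}$ of
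\[
\alpha\cdot z(\xi(t_0),\theta)+w+\gamma\cdot Y,\qquad\text{where}\quad w=\sum_{i\in F}a_{h,i}\cdot f_{u_i}(0)
\]
and $\alpha,\gamma$ are $Q$-short. The decoder can find $(\alpha,w)$ from the earlier cells.

The pair $(\alpha,w)$ is determined by $h$, the set $F$, the linear parts of some words shorter than $\mu$, and the record of $I_{k+1}(t)$. That record belongs to $\mathcal R_S(\ell/\Lambda_{k+1})$. Let $G_k$ be the set of all pairs obtainable from such data. It does not depend on $J$, and Lemma~\ref{facts}(ii) gives
\[
\log(|G_k|+1)\le H_S(\ell/\Lambda_{k+1})+O(\log K)=O\bigl(H_S(\ell/\Lambda_{k+1})\bigr).
\]
For each $k\le r$ and each checkpoint $t_0$ of level $k$, the advice names the table that Lemma~\ref{resonance} provides for $G_k$ and $z(\xi(t_0),\theta)$. The decoder looks up $(\alpha,w)$ in that table. Level $k$ has $O(R^2\Lambda_k)$ checkpoints, so the advice has $O(R^2\Phi)$ bits.
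\end{proof}

\subsection{The shallow tests}

\begin{lemma}\label{doubling}
With $S$, $\ell$, and $\Phi$ as above, $H_S(\ell)=O(R^2\Phi\log^3K)$.
\end{lemma}

\begin{proof}
Put $\Psi=R^2\Phi\log K$. Let $M$ be an $S$-run in which some mode of $S$ moves at most $\ell$ times, with initial state $\xi^0$ and thresholds $\theta$. For $\ell'=\ell_*,2\ell_*,\dots,\ell$, we build a set $\mathcal G(\ell')$ containing the record of every segment of $M$ in which some mode of $S$ moves at most $\ell'$ times. We start with $\mathcal G(\ell_*)=\mathcal R_S(\ell_*)$. The set $\mathcal G(2\ell')$ will be determined by $\mathcal G(\ell')$ and one table. Fix $\ell'\le\ell/2$.

\emph{The table.} A \emph{profile} consists of a word $u_i$ of length $\ell'$ for each $i\in S$ and a word $u_i$ of length at most $\ell_*$ for each $i\notin S$. It is \emph{admissible} if its words for $i\in S$ are suffixes of the corresponding words of a single record in $\mathcal G(\ell')$. For each admissible profile and each test $h$, put
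\[
\tilde v=\sum_{i\in S}a_{h,i}\cdot f_{u_i}(0)+\sum_{i\notin S}a_{h,i}\cdot f_{u_i}(\xi^0_i)-\theta_h .
\]
The \emph{shallow table} lists the symbols $[\tilde v]_\epsilon$, where $\epsilon=2^{-s'}$ and $s'=\lfloor\ell'/\tau\rfloor$. Each $\tilde v$ is an affine function of $(\xi^0,\theta)$. Given $\mathcal G(\ell')$, the table can therefore be specified with $O(\log|\mathcal G(\ell')|+\ell_*)$ bits.

\emph{Extending a record.} Let $J$ be a segment of $M$ in which a mode $j\in S$ moves at most $2\ell'$ times. If some mode of $S$ moves at most $\ell'$ times in $J$, its record is already in $\mathcal G(\ell')$. Otherwise write $J=J_1J_2J_3$. Here $J_1$ is the shortest prefix in which every mode of $S$ moves at least $\ell'$ times, and $J_2$ ends with the last move of $j$; it is empty if $j$ does not move after $J_1$. Some mode of $S$ moves exactly $\ell'$ times in $J_1$, so the record of $J_1$ is in $\mathcal G(\ell')$. Mode $j$ moves at most $\ell'<\ell$ times in $J_2$ and not at all in $J_3$.

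We claim that the record of $J$ is determined by the shallow table, the record of $J_1$, and the following $O(\Psi)$ bits of advice:
\begin{itemize}
\item the mode $j$ and the number of its moves in $J_2$;
\item the words of the modes outside $S$, from the start of $M$ to the start of $J_2$;
\item the advice of Lemma~\ref{deep} for $J_2$, for each $s<K$ in the sequence $s'-1,\ 2(s'-1),\ 4(s'-1),\dots$ (note that $s'-1\ge2\ell_0$);
\item the record of $J_3$, which lies in $\mathcal R_S(\ell_*)$.
\end{itemize}
It suffices to recover the cells of $J_2$ one by one, since the first item says when to stop. At any step of $J_2$, form the profile made of the last $\ell'$ moves of each mode in $S$ and all the moves of the other modes since the start of $M$. The decoder knows this profile. To see that it is admissible, take the shortest segment of $M$ that ends at the current time and in which every mode of $S$ moves at least $\ell'$ times. One of these modes moves exactly $\ell'$ times, so the record of this segment is in $\mathcal G(\ell')$.

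By Lemma~\ref{facts}(i), the true value $v$ of a test is within $2^{-s'}$ of $\tilde v$. So the shallow table either gives the sign of $v$ or shows that $|v|\le2^{-(s'-1)}$. In the second case, apply the rules of Lemma~\ref{deep} for $s=s'-1,\,2(s'-1),\dots$ in turn. Safety gives $|v|>2^{-K}$, so one of them returns the sign before $s$ reaches $K$. This determines the cell and proves the claim.

\emph{The count.} Let $\mathcal G(2\ell')$ consist of $\mathcal G(\ell')$ and all records that this procedure outputs, using the shallow table, from any member of $\mathcal G(\ell')$ and any advice string of the stated length. Then
\[
\log|\mathcal G(2\ell')|\le\log|\mathcal G(\ell')|+O(\Psi).
\]
There are $O(\log K)$ doublings, so each of these sets has logarithmic size $O(\Psi\log K)$, whatever the tables are. To specify the record of $M$, give the $O(\log K)$ shallow tables in order, at $O(\Psi\log K)$ bits each. They determine $\mathcal G(\ell)$. Then name the record within $\mathcal G(\ell)$. The total is $O(\Psi\log^2K)$ bits.
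\end{proof}

\subsection{Solving the recurrence}

Put $\beta=\eta/(4r)$. Let $\Lambda_{k+1}$ be the least power of two with $\Lambda_{k+1}^\beta\ge R^3\Lambda_k$, and write $\Lambda=\Lambda_{r+1}$. Then $\Lambda\le R^{C_0}$, where $C_0\ge1$ depends only on $r$ and $\beta$. Set $\kappa_0=\beta/C_0$, so that $\Lambda\le K^\beta$. For large $K$, Lemma~\ref{doubling} gives
\begin{equation}\label{rec}
H_S(\ell)\le R^3\max_{0\le k\le r}\ \Lambda_kH_S(\ell/\Lambda_{k+1})
\end{equation}
for all nonempty $S$ and all powers of two $\ell\in[\Lambda\ell_*,L]$. We deduce that
\begin{equation}\label{sol}
H_S(\ell)\le\Lambda\,\ell^\beta H_S(\ell_*)\qquad\text{for all powers of two }\ell\in[\ell_*,L].
\end{equation}
If $\ell<\Lambda\ell_*$, a run counted by $\mathcal R_S(\ell)$ splits into $\Lambda$ possibly empty runs counted by $\mathcal R_S(\ell_*)$, so $H_S(\ell)\le\Lambda H_S(\ell_*)$. For larger $\ell$, induction and~\eqref{rec} give
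\[
H_S(\ell)\le\max_k\,R^3\Lambda_k\cdot\Lambda\,(\ell/\Lambda_{k+1})^\beta H_S(\ell_*)\le\Lambda\,\ell^\beta H_S(\ell_*).
\]

It remains to remove the modes one at a time. Consider an $S$-run whose record is not in $\mathcal R_S(L)$, and take its shortest suffix in which every mode of $S$ moves at least $L$ times. The record of this suffix lies in $\mathcal R_S(L)$ and agrees with that of the run on $S$. The words of the other modes take $O(\ell_*)$ bits. Hence
\[
H_S(\infty)\le H_S(L)+O(\ell_*).
\]
Next, an $S$-run in which $i\in S$ moves at most $\ell_*$ times is an $(S\setminus\{i\})$-run, so
\[
H_S(\ell_*)\le\log r+\max_{i\in S}H_{S\setminus\{i\}}(\infty).
\]
Combine these with~\eqref{sol} at $\ell=L$. Since $\Lambda L^\beta=O(K^{2\beta})$, we obtain, for large $K$,
\[
H_S(\infty)\le K^{3\beta}\max_{i\in S}H_{S\setminus\{i\}}(\infty).
\]
Finally, $H_\emptyset(\infty)=O(\ell_*)=O(\ell_0)$, and every safe run is an $S$-run for $S=\{1,\dots,r\}$. Therefore
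\[
\log N_K\le K^{3\beta r}\cdot O(\ell_0)\le\ell_0K^\eta .
\]
This completes the proof of Theorem~\ref{count}, and with it that of Theorem~\ref{main}.\qed

\end{document}
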